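\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\DReg}{\textnormal{\textsc{D-Reg}}}
\newcommand{\parag}[1]{\par\medskip\noindent\textbf{#1}~}

\begin{document}

\title{A Short Analysis of the Weighted Strategy for\\ Non-stationary Parametric Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discounting old observations is a standard way to run a linear bandit in a drifting environment. Wang, Zhao and Zhou give a dynamic regret bound of $\Ot(d^{3/4}P_T^{1/4}T^{3/4}+d\sqrt T)$ for their algorithm LB-WeightUCB, where $d$ is the dimension, $P_T$ the path length and $T$ the horizon. We prove this theorem from first principles in about one page. The drift is handled by one Cauchy--Schwarz inequality and a scalar recursion. The noise is handled \emph{without a confidence event}: we bound the mean of the amount by which the estimation error exceeds the exploration bonus, and apply Markov's inequality once. This also closes a gap. The time-uniform confidence bound of the original proof is false, and the known repair enlarges the bonus, whereas our proof covers the algorithm with its original parameters. The argument saves a factor $\sqrt d$ in the bias, so that a different discount factor gives $\Ot(d^{5/8}P_T^{1/4}T^{3/4}+d\sqrt T)$. A few more lines prove the corresponding theorem for generalized linear bandits, with the same saving.
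\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a non-stationary parametric bandit, the mean reward of an arm $x\in\R^d$ depends on a hidden parameter $\theta_t$ that moves from round to round. The mean is $x^\top\theta_t$ in Linear Bandits (LB), and $\mu(x^\top\theta_t)$ for a known function $\mu$ in Generalized Linear Bandits (GLB). The learner competes with the best arm of each round, and the difficulty of an instance is measured by the path length $P_T=\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|_2$.

Stale data can be removed by a sliding window~\cite{cheung}, by restarts~\cite{restart}, or by geometrically decaying weights~\cite{russac}. For the weighted strategy, Wang, Zhao and Zhou~\cite{wzz} proposed LB-WeightUCB, which adds the usual elliptical bonus to a discounted ridge estimate. Their central result~\cite[Theorem~1]{wzz} is an $\Ot(d^{3/4}P_T^{1/4}T^{3/4}+d\sqrt T)$ regret bound, and its proof is the template for their other results.

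That proof splits the estimation error into a bias part and a variance part. The bias part is expanded into the increments of the parameter path, bounded through a trace lemma, and then added up as a triple sum. The variance part rests on a confidence bound asserted for all rounds simultaneously. Wu~\cite{wu} has since shown that such bounds are false under discounting, and that a union bound restores them with a larger radius. The argument of~\cite{wzz} with this repair is the simplest valid proof we know. Since the radius is part of the algorithm, the repair does not cover the radius used in~\cite{wzz}. Appendix~\ref{app:review} gives the details.

\begin{table}[h]
\centering
\caption{The steps of the earlier proof and of ours.}
\label{tab:steps}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|p{6.6cm}|p{5.6cm}}
\hline
\textbf{Step} & \textbf{Previous Work}~\cite{wzz}, repaired as in~\cite{wu} & \textbf{Our Proof}\\ \hline
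Bias in one round & telescoping, exchange of sums, triangle inequality, Cauchy--Schwarz, trace lemma & Cauchy--Schwarz, \eqref{eq:bias}\\
Total bias & triple sum, second exchange, two geometric series & scalar recursion, \eqref{eq:rec}\\
Variance & self-normalized tail bound and union bound, with an enlarged radius & mean of a Gaussian integral, \eqref{eq:Z}--\eqref{eq:variance}, with the original radius\\
Sum of bonuses & weighted potential lemma & the same, \eqref{eq:pot}\\ \hline
Resulting bias term & $4L^2\sqrt{d/\lambda}\,(1-\gamma)^{-3/2}P_T$ & $4L^2\sqrt{1/\lambda}\,(1-\gamma)^{-3/2}P_T$\\ \hline
\end{tabular}
\end{table}

\parag{Our Results.} We give a shorter proof, which imports no concentration inequality and no lemma from the bandit literature. It is written out in full in Section~\ref{sec:proof} and compared with the earlier one in Table~\ref{tab:steps}. It rests on two observations.

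First, the drift need not be expanded into increments. It affects round $t$ only through one number $D_t$, the discounted $\ell_2$ distance from the past parameters to the current one. This number does not involve the arms, and it contracts by $\sqrt\gamma$ in each round, up to the latest move of the parameter.

Second, the confidence bound need not hold. Its radius is calibrated for the largest possible determinant of the covariance matrix, and the determinant is smaller than that whenever some arm is poorly explored. Violations are therefore rare exactly when they would be expensive, and their expected cost can simply be added to the regret.

We obtain (i) Theorem~1 of~\cite{wzz} with the original parameters; (ii) a bias term smaller by $\sqrt d$, which lowers $d^{3/4}$ to $d^{5/8}$ after retuning; and (iii) the same two conclusions for the GLB guarantee~\cite[Theorem~2]{wzz}. We do not treat the results of~\cite{wzz} on self-concordant bandits and MDPs.

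\section{Related Work}

\parag{Linear Bandits.} Cheung et al.~\cite{cheung} introduced drifting LB and proved an $\Omega(d^{2/3}P_T^{1/3}T^{2/3})$ lower bound. The weighted strategy and its potential lemma are due to Russac et al.~\cite{russac}. The early upper bounds shared an error in the bias, and its correction~\cite{touati,zhaozhang} introduced the trace argument and the rate $\Ot(d^{7/8}P_T^{1/4}T^{3/4})$. Wang et al.~\cite{wzz} measured bias and variance in one norm, a choice that we keep. Werge et al.~\cite{werge} carried their bias bound over to Bayesian and randomized algorithms, and controlled the noise by Ville's inequality and a union bound. The optimal rate $P_T^{1/3}T^{2/3}$ is reached by different algorithms, based on restarts~\cite{weiluo,hu}.

\parag{Generalized Linear Bandits.} The model and the projection step go back to Filippi et al.~\cite{filippi}. Under drift, Faury et al.~\cite{faury} obtained the rate $P_T^{1/5}T^{4/5}$, which~\cite{wzz} improved to $P_T^{1/4}T^{3/4}$. Lee and Oh~\cite{leeoh} analyze a discounted mirror descent estimator for bounded rewards, using a mix-loss argument and a union bound. Their treatment of the drift is the closest to ours. It also passes through a discounted sum of squares and has no factor $\sqrt d$, although the regret they state scales as $d^{3/4}$.

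\parag{Proof Techniques.} Inequality~\eqref{eq:bias} is the projection bound of misspecified regression, see Zanette et al.~\cite[Lemma~8]{zanette}. The integral~\eqref{eq:Z} is the method of mixtures~\cite{pena,abbasi}, used at a fixed time as in~\cite{wu}. Paying for the expected shortfall of an index is familiar from the analysis of MOSS for finitely many arms~\cite{moss}. Stationary LinUCB without valid confidence sets is studied, under additional assumptions, in~\cite{yahmed}. We have not seen inequality~\eqref{eq:variance}, which lets us dispense with the confidence event, in earlier work.

\section{Linear Bandit}

This section recalls the setting and the algorithm of~\cite{wzz}, states the guarantee, and proves it.

\subsection{Problem Setting}

In round $t=1,\dots,T$, with $T\ge2$, the learner picks $X_t\in\X\subseteq\R^d$ and observes $r_t=X_t^\top\theta_t+\eta_t$. Its dynamic regret is
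\[
\DReg_T=\sum_{t=1}^T\Big(\max_{x\in\X}x^\top\theta_t-X_t^\top\theta_t\Big).
\]
Maxima over $\X$ are assumed to be attained. The proof is unchanged if $\X$ depends on $t$.

\begin{assumption}\label{ass:basic}
There are constants $L,S,R>0$ with the following properties. We have $\|x\|_2\le L$ on $\X$, and every $\theta_t$ lies in $\Theta=\{\theta:\|\theta\|_2\le S\}$. For some filtration $(\mathcal F_t)$, the arm $X_t$ is $\mathcal F_{t-1}$-measurable, the noise $\eta_t$ is $\mathcal F_t$-measurable, and $\E[e^{z\eta_t}\mid\mathcal F_{t-1}]\le e^{z^2R^2/2}$ for all $z\in\R$.
\end{assumption}

We write $\|x\|_A=\sqrt{x^\top Ax}$. The notation $\Ot$ hides powers of $\log T$ and constants depending on $L,S,R$.

\subsection{Algorithm and Regret Guarantee}

LB-WeightUCB takes a regularizer $\lambda>0$, a discount factor $\gamma\in(0,1)$ and a confidence parameter $\delta\in(0,1)$.

\parag{Estimator.} The estimate used in round $t$ is $\hat\theta_t=V_{t-1}^{-1}b_{t-1}$, where
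\[
V_t=\lambda I_d+\sum_{s\le t}\gamma^{t-s}X_sX_s^\top,\qquad b_t=\sum_{s\le t}\gamma^{t-s}r_sX_s .
\]

\parag{Upper Confidence Bounds.} The radius of~\cite{wzz} is $\beta_t=\sqrt\lambda S+R\rho_t$, where
\[
\rho_t=\sqrt{2\log\frac1\delta+d\log\frac{v_t}{\lambda}},\qquad v_t=\lambda+\frac{L^2}{d}\sum_{s=1}^t\gamma^{t-s}.
\]
The numbers $v_t$ and $\beta_t$ are deterministic and increasing, and $\tr V_t\le dv_t$. We measure the drift by
\[
D_t=\Big(\sum_{s<t}\gamma^{t-1-s}\|\theta_s-\theta_t\|_2^2\Big)^{1/2}.
\]
The following bound takes the place of~\cite[Lemma~1]{wzz}. It holds on every sample path.

\begin{lemma}\label{lem:lb}
For each $t$ there is a random variable $Z_t\ge0$ with $\E Z_t\le1$ such that, for all $x\in\X$,
\[
|x^\top(\hat\theta_t-\theta_t)|\le\beta_{t-1}\|x\|_{V_{t-1}^{-1}}+\xi_t,
\qquad\text{where}\quad
\xi_t=\frac{L^2D_t}{\sqrt\lambda}+\frac{RL\delta Z_t}{\sqrt{v_{t-1}}}.
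\]
\end{lemma}

The algorithm plays
\begin{equation}\label{eq:rule}
X_t\in\argmax_{x\in\X}\big\{x^\top\hat\theta_t+\beta_{t-1}\|x\|_{V_{t-1}^{-1}}\big\}.
\end{equation}

\begin{theorem}\label{thm:lb}
With probability at least $1-\delta$, LB-WeightUCB satisfies
\begin{equation}\label{eq:main}
\DReg_T\le\frac{4L^2P_T}{\sqrt\lambda\,(1-\gamma)^{3/2}}+2(\beta_T+R)\Lambda,
\qquad\text{where}\quad
\Lambda=\sqrt{\Big(1+\frac{L^2}{\lambda}\Big)dT\log\frac{v_T}{\lambda\gamma^T}}.
\end{equation}
In particular, for $\lambda=d$, $\delta=1/(2T)$ and $\gamma\in(1/T,1)$, with probability at least $1-1/T$,
\begin{equation}\label{eq:order}
\DReg_T\le\Ot\Big(\frac{P_T}{\sqrt d\,(1-\gamma)^{3/2}}+d(1-\gamma)^{1/2}T+d\sqrt T\Big).
\end{equation}
The choice $\gamma=1-\max\{1/T,\sqrt{P_T/(dT)}\}$ gives
\[
\DReg_T\le
\begin{cases}
\Ot\big(d^{3/4}P_T^{1/4}T^{3/4}\big)&\text{if }P_T\ge d/T,\\
\Ot\big(d\sqrt T\big)&\text{if }P_T<d/T,
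\end{cases}
\]
and the choice $\gamma=1-\max\{1/T,\sqrt{P_T/(d^{3/2}T)}\}$ gives $\DReg_T\le\Ot\big(d^{5/8}P_T^{1/4}T^{3/4}+d\sqrt T\big)$.
\end{theorem}

The values of $\lambda$ and $\delta$ and the first choice of $\gamma$ are those of~\cite{wzz}. The bound~\eqref{eq:order} differs from the one printed there in two ways. Its first term is smaller by $\sqrt d$. It also displays the term $d\sqrt T$, which is absorbed by the second term whenever $\gamma\le1-1/T$. For larger $\gamma$ this term is present in the explicit bound derived in~\cite{wzz}, and it cannot be dropped (Appendix~\ref{app:review}).

\subsection{Simplified Analysis Framework}\label{sec:proof}

We use the rank-one determinant formula and the AM--GM inequality for eigenvalues: for positive definite $A\in\R^{d\times d}$,
\begin{equation}\label{eq:det}
\det(A+yy^\top)=(1+\|y\|_{A^{-1}}^2)\det A,\qquad \det A\le(\tr A/d)^d .
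\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lb}]
Fix $t$. Write $w_s=\gamma^{t-1-s}$, and drop the index $t-1$ from $V$, $v$ and $\rho$. With $\epsilon_s=X_s^\top(\theta_s-\theta_t)$,
\begin{equation}\label{eq:split}
V(\hat\theta_t-\theta_t)=B+N-\lambda\theta_t,\qquad B=\sum_{s<t}w_s\epsilon_sX_s,\qquad N=\sum_{s<t}w_s\eta_sX_s .
\end{equation}

\parag{Bias Part Analysis.} For every $u\in\R^d$, Cauchy--Schwarz gives
\begin{equation}\label{eq:bias}
u^\top B\le\Big(\sum_{s<t}w_s(u^\top X_s)^2\Big)^{1/2}\Big(\sum_{s<t}w_s\epsilon_s^2\Big)^{1/2}\le\|u\|_V\,LD_t .
\end{equation}
Taking $u=V^{-1}B$ shows $\|B\|_{V^{-1}}\le LD_t$.

\parag{Variance Part Analysis.} Let $M(u)=\prod_{s<t}\exp\big(w_s\eta_su^\top X_s/R-w_s(u^\top X_s)^2/2\big)$. Since $w_s^2\le w_s$, the $s$-th factor has mean at most $1$ given $\mathcal F_{s-1}$, so $\E M(u)\le1$. Let $Z_t$ be the average of $M(u)$ over $u\sim\mathcal N(0,\lambda^{-1}I_d)$. Then $\E Z_t\le1$ by Tonelli's theorem. With $a=\|N\|_{V^{-1}}/R$, completing the square gives
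\begin{equation}\label{eq:Z}
Z_t=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int e^{u^\top N/R-\|u\|_V^2/2}\,\mathrm du=\Big(\frac{\lambda^d}{\det V}\Big)^{1/2}e^{a^2/2}.
\end{equation}
Suppose $a>\rho$, and put $y=\sqrt v\,x/L$, so that $\tr(V+yy^\top)\le(d+1)v$. By $z\le e^{z-1}$, \eqref{eq:det} and $(1+1/d)^d\le e$,
\begin{equation}\label{eq:two}
(a-\rho)^2\le a^2-\rho^2\le e^{a^2-\rho^2-1}=(\delta Z_t)^2\,\frac{\det V}{e\,v^d},
\qquad
\|y\|_{V^{-1}}^2\le\frac{\det(V+yy^\top)}{\det V}\le\frac{e\,v^d}{\det V}.
\end{equation}
Multiplying the two bounds gives $(a-\rho)\|y\|_{V^{-1}}\le\delta Z_t$, which is also true when $a\le\rho$. In other words,
\begin{equation}\label{eq:variance}
\|x\|_{V^{-1}}\|N\|_{V^{-1}}\le R\rho\,\|x\|_{V^{-1}}+RL\delta Z_t/\sqrt v .
\end{equation}
By~\eqref{eq:split} and $V\succeq\lambda I_d$, we have $|x^\top(\hat\theta_t-\theta_t)|\le\|x\|_{V^{-1}}\big(LD_t+\|N\|_{V^{-1}}+\sqrt\lambda S\big)$. Use $\|x\|_{V^{-1}}\le L/\sqrt\lambda$ on the first term and~\eqref{eq:variance} on the second.
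\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For every $x\in\X$, Lemma~\ref{lem:lb} at $x$, the rule~\eqref{eq:rule}, and Lemma~\ref{lem:lb} at $X_t$ give
\begin{equation}\label{eq:opt}
x^\top\theta_t\le X_t^\top\hat\theta_t+\beta_{t-1}\|X_t\|_{V_{t-1}^{-1}}+\xi_t\le X_t^\top\theta_t+2\beta_T\|X_t\|_{V_{t-1}^{-1}}+2\xi_t .
\end{equation}
It remains to sum over $t\le T$.

\parag{Bias Part.} Write $\theta_s-\theta_{t+1}=(\theta_s-\theta_t)+(\theta_t-\theta_{t+1})$. The triangle inequality in $\ell_2$ with weights $\gamma^{t-s}$ gives
\begin{equation}\label{eq:rec}
D_{t+1}\le\sqrt\gamma\,D_t+\frac{\|\theta_t-\theta_{t+1}\|_2}{\sqrt{1-\gamma}},
\qquad\text{hence}\qquad
\sum_{t=1}^TD_t\le\frac{P_T}{(1-\sqrt\gamma)\sqrt{1-\gamma}}\le\frac{2P_T}{(1-\gamma)^{3/2}},
\end{equation}
by summing over $t<T$ and using $D_1=0$.

\parag{Variance Part.} Let $q_t=\|X_t\|_{V_{t-1}^{-1}}^2\le L^2/\lambda$. Since $V_t\succeq\gamma(V_{t-1}+X_tX_t^\top)$, \eqref{eq:det} gives $\det V_t\ge\gamma^d(1+q_t)\det V_{t-1}$, and so $\prod_t(1+q_t)\le(v_T/(\lambda\gamma^T))^d$. From $q_t\le(1+q_t)\log(1+q_t)$ we get $\sum_tq_t\le\Lambda^2/T$. Cauchy--Schwarz now yields the first of the bounds
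\begin{equation}\label{eq:pot}
\sum_{t=1}^T\|X_t\|_{V_{t-1}^{-1}}\le\Lambda,\qquad\sum_{t=1}^T\frac{L}{\sqrt{v_{t-1}}}\le\Lambda .
\end{equation}
The second follows from the first in dimension one, applied to the constant arm $L/\sqrt d$, for which $V_t=v_t$. Thus $\sum_tLZ_t/\sqrt{v_{t-1}}$ has mean at most $\Lambda$. By Markov's inequality it is at most $\Lambda/\delta$ with probability at least $1-\delta$. Summing~\eqref{eq:opt} proves~\eqref{eq:main}.

\parag{Tuning.} For $\lambda=d$ and $\delta=1/(2T)$ we have $v_T/\lambda\le1+L^2T$ and $\beta_T=\Ot(\sqrt d)$. For $\gamma>1/T$, the inequality $\gamma\log(1/\gamma)\le1-\gamma$ gives $\log(1/\gamma)\le(1-\gamma)(1+\log T)$. This proves~\eqref{eq:order}. Both choices of $\gamma$ satisfy $1-\gamma\ge1/T$ and $(1-\gamma)^2\ge P_T/(d^{3/2}T)$. The middle term of~\eqref{eq:order} is then the largest, and substituting $\gamma$ into it gives the stated rates. If a choice returns $\gamma\le1/T$, the stated rate is at least of order $T$, and the trivial bound $\DReg_T\le2LST$ suffices.
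\end{proof}

\begin{remark}
Display~\eqref{eq:two} and the second bound in~\eqref{eq:pot} serve only to keep the original radius. With the enlarged radius $\delta=T^{-2}$, which the earlier proof needs after its repair, both can be deleted. Indeed, by~\eqref{eq:Z} and $\det V\le v^d$, the event $a>\rho$ forces $Z_t>1/\delta$. With probability at least $1-1/T$ this happens in no round.
\end{remark}

\section{Generalized Linear Bandit}

The estimates~\eqref{eq:variance}, \eqref{eq:rec} and~\eqref{eq:pot} use neither the linearity of the rewards nor the rule that selects the arms. We now reuse them for GLB.

\subsection{Problem Setting}

The reward is $r_t=\mu(X_t^\top\theta_t)+\eta_t$, and $\DReg_T=\sum_{t=1}^T\big(\max_{x\in\X}\mu(x^\top\theta_t)-\mu(X_t^\top\theta_t)\big)$. We keep Assumption~\ref{ass:basic} and add the condition on $\mu$ from~\cite{wzz}.

\begin{assumption}
The function $\mu$ is continuously differentiable and $k_\mu$-Lipschitz, and $c_\mu=\inf_{x\in\X,\,\theta\in\Theta}\mu'(x^\top\theta)$ is positive.
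\end{assumption}

\subsection{Algorithm and Regret Guarantee}

\parag{Estimator.} Let $g_t(\theta)=\lambda c_\mu\theta+\sum_{s<t}\gamma^{t-1-s}\mu(X_s^\top\theta)X_s$. GLB-WeightUCB~\cite{wzz} solves $g_t(\hat\theta_t)=b_{t-1}$ and projects the solution onto $\Theta$. The result is
\begin{equation}\label{eq:proj}
\tilde\theta_t\in\argmin_{\theta\in\Theta}\|b_{t-1}-g_t(\theta)\|_{V_{t-1}^{-1}} .
\end{equation}

\parag{Upper Confidence Bounds.} The radius is $\bar\beta_t=\sqrt\lambda\,c_\mu S+R\rho_t$.

\begin{lemma}\label{lem:glb}
With $Z_t$ as in~\eqref{eq:Z}, for all $t$ and all $x\in\X$,
\[
|\mu(x^\top\tilde\theta_t)-\mu(x^\top\theta_t)|\le\frac{2k_\mu}{c_\mu}\Big(\bar\beta_{t-1}\|x\|_{V_{t-1}^{-1}}+\frac{k_\mu L^2D_t}{\sqrt\lambda}+\frac{RL\delta Z_t}{\sqrt{v_{t-1}}}\Big).
\]
\end{lemma}

The algorithm plays an arm that maximizes $\mu(x^\top\tilde\theta_t)+(2k_\mu/c_\mu)\bar\beta_{t-1}\|x\|_{V_{t-1}^{-1}}$. In the rates below, as in~\cite{wzz}, $\Ot$ also hides the dependence on $\max\{1,L^2/\lambda\}$.

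\begin{theorem}\label{thm:glb}
With probability at least $1-\delta$, GLB-WeightUCB satisfies
\begin{equation}\label{eq:glb}
\DReg_T\le\frac{2k_\mu}{c_\mu}\Big(\frac{4k_\mu L^2P_T}{\sqrt\lambda\,(1-\gamma)^{3/2}}+2(\bar\beta_T+R)\Lambda\Big).
\end{equation}
In particular, for $\lambda=d/c_\mu^2$, $\delta\in[1/(2T^2),1/T]$ and $\gamma\in(1/T,1)$, with probability at least $1-1/T$,
\begin{equation}\label{eq:glborder}
\DReg_T\le\Ot\Big(\frac{k_\mu^2P_T}{\sqrt d\,(1-\gamma)^{3/2}}+\frac{k_\mu}{c_\mu}d(1-\gamma)^{1/2}T+\frac{k_\mu}{c_\mu}d\sqrt T\Big).
\end{equation}
For $p\in\{1,3/2\}$, the choice $\gamma=1-\max\{1/T,\sqrt{k_\mu c_\mu P_T/(d^pT)}\}$ gives
\[
\DReg_T\le
\begin{cases}
\Ot\big(k_\mu^{5/4}c_\mu^{-3/4}d^{1-p/4}P_T^{1/4}T^{3/4}\big)&\text{if }P_T\ge d^p/(k_\mu c_\mu T),\\
\Ot\big(k_\mu c_\mu^{-1}d\sqrt T\big)&\text{otherwise}.
\end{cases}
\]
\end{theorem}

The case $p=1$ is the guarantee of~\cite[Theorem~2]{wzz}, and $p=3/2$ lowers its $d^{3/4}$ to $d^{5/8}$. Lemma~\ref{lem:glb} and Theorem~\ref{thm:glb} are proved in Appendix~\ref{app:glb}.

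\section{Conclusion}

The regret bound of LB-WeightUCB follows from the two tools of the stationary analysis, a Gaussian integral and a telescoping determinant, together with one scalar recursion for the drift. No time-uniform concentration is needed, so the failure of such concentration under discounting does not force a change in the algorithm. The dependence on $P_T$ and $T$ is still $P_T^{1/4}T^{3/4}$. Our argument does not decide whether this algorithm can attain the minimax rate $P_T^{1/3}T^{2/3}$.

\appendices

\section{Review of the Earlier Analysis of LB-WeightUCB}\label{app:review}

This appendix supports the comparisons made above. Our proofs do not depend on it.

\parag{Bias Part.} In the notation of~\eqref{eq:split}, the proof in~\cite{wzz} telescopes $\theta_s-\theta_t$, exchanges the sums and applies the triangle inequality. It then uses Cauchy--Schwarz and the trace bound $\sum_sw_s\|X_s\|_{V^{-1}}^2\le d$, to reach
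\[
\|B\|_{V^{-1}}\le L\sum_{j<t}\|\theta_j-\theta_{j+1}\|_2\sum_{s\le j}w_s\|X_s\|_{V^{-1}}\le L\sqrt d\sum_{j<t}\|\theta_j-\theta_{j+1}\|_2\Big(\sum_{s\le j}w_s\Big)^{1/2}.
\]
Adding over $t$ produces the triple sum. The factor $\sqrt d$ is the cost of taking the norm of each $X_s$ separately, which~\eqref{eq:bias} avoids.

\parag{Variance Part.} The proof applies the time-uniform inequality of~\cite{abbasi} to the rescaled data $\sqrt{w_s}X_s$ and $\sqrt{w_s}\eta_s$. The rescaling depends on $t$, so the conclusion follows only for each $t$ separately. Wu's example~\cite{wu} shows that the simultaneous statement~\cite[Lemma~1]{wzz} is false. Take $d=1$, $\X=\{1\}$, $\theta_t=0$ and independent standard Gaussian noise, and fix $\gamma,\lambda,\delta$. Then $V_t$ and $\beta_t$ are bounded. The statement would confine $b_t$, and hence $\eta_t=b_t-\gamma b_{t-1}$, to a fixed interval for all $t<T$ with probability at least $1-\delta$. But that probability tends to zero as $T\to\infty$. A union bound gives failure probability $T\delta$, which is $1/2$ for the value $\delta=1/(2T)$ used in~\cite{wzz}.

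\parag{Range of the Discount Factor.} Without its last term, the right side of~\eqref{eq:order} would tend to zero when $P_T=0$, $T\ge3$ is fixed and $\gamma\to1$. Take $d=1$, $\X=\{-1,1\}$ and a constant parameter in $\{-1,1\}$. For one of the two signs, the first round alone costs $2$ with probability at least $1/2$. The untuned bound printed in~\cite[Theorem~1]{wzz} must therefore be read with $\gamma\le1-1/T$, or with the additional term.

\section{Analysis of GLB-WeightUCB}\label{app:glb}

\subsection{Proof of Lemma~\ref{lem:glb}}

\begin{proof}
Keep the notation $w_s$, $V$, $N$ from the proof of Lemma~\ref{lem:lb}, and let $h=\tilde\theta_t-\theta_t$. The segment from $\theta_t$ to $\tilde\theta_t$ lies in $\Theta$, so the mean value theorem gives $(X_s^\top h)\big(\mu(X_s^\top\tilde\theta_t)-\mu(X_s^\top\theta_t)\big)\ge c_\mu(X_s^\top h)^2$. Hence
\[
c_\mu\|h\|_V^2\le h^\top\big(g_t(\tilde\theta_t)-g_t(\theta_t)\big)\le2\|h\|_V\,\|b_{t-1}-g_t(\theta_t)\|_{V^{-1}},
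\]
where the last step uses the triangle inequality through $b_{t-1}$ and the minimality in~\eqref{eq:proj}. Next,
\[
b_{t-1}-g_t(\theta_t)=\sum_{s<t}w_s\epsilon_sX_s+N-\lambda c_\mu\theta_t,\qquad\text{where now}\quad\epsilon_s=\mu(X_s^\top\theta_s)-\mu(X_s^\top\theta_t).
\]
Since $|\epsilon_s|\le k_\mu L\|\theta_s-\theta_t\|_2$, the Cauchy--Schwarz step~\eqref{eq:bias} bounds the $V^{-1}$-norm of the first sum by $k_\mu LD_t$. Therefore
\[
|\mu(x^\top\tilde\theta_t)-\mu(x^\top\theta_t)|\le k_\mu\|x\|_{V^{-1}}\|h\|_V\le\frac{2k_\mu}{c_\mu}\|x\|_{V^{-1}}\big(k_\mu LD_t+\|N\|_{V^{-1}}+\sqrt\lambda\,c_\mu S\big).
\]
Use $\|x\|_{V^{-1}}\le L/\sqrt\lambda$ on the first term and~\eqref{eq:variance} on the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glb}}

\begin{proof}
As in~\eqref{eq:opt}, the regret of round $t$ is at most twice the right side of Lemma~\ref{lem:glb} at $x=X_t$. Summing with~\eqref{eq:rec}, \eqref{eq:pot} and Markov's inequality gives~\eqref{eq:glb}. For the stated parameters, $\bar\beta_T=\Ot(\sqrt d)$ and $\Lambda=\Ot(T\sqrt{d(1-\gamma)}+\sqrt{dT})$, which gives~\eqref{eq:glborder}. Both choices of $\gamma$ satisfy $1-\gamma\ge1/T$ and $(1-\gamma)^2\ge k_\mu c_\mu P_T/(d^{3/2}T)$. The middle term of~\eqref{eq:glborder} is then the largest, and substitution gives the stated rates. If a choice returns $\gamma\le1/T$, the stated rate is at least of order $k_\mu c_\mu^{-1}dT$. The trivial bound $\DReg_T\le2k_\mu LST=2S\sqrt{L^2/\lambda}\;k_\mu c_\mu^{-1}\sqrt d\,T$ then suffices.
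\end{proof}

\end{document}
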